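\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{plain}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gen}{\mathcal{A}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dive}{\nabla\!\cdot}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dd}{\,d}

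\title[Reflection-free Euler samplers in convex domains]{Reflected diffusions, contact sets\\ and the convergence of reflection-free Euler samplers\\ in convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The probability-flow ODE of a reflected diffusion has no reflection term, but its Euler scheme can step out of the domain, and near a corner the score need not be Lipschitz. We show that the scheme converges nevertheless, at a rate independent of the shape of the domain. Consider reflected Brownian motion in any bounded convex domain of $\R^d$, with any initial law. Run the explicit Euler scheme, with exact score, from the marginal at time $T$ down to a time $\delta\le T/e$, on a Poisson grid with $N$ points on average. Its expected total variation error, including the probability of exit, is at most $Cd\log^2(T/\delta)/N$, with $C$ universal. On the deterministic geometric grid we obtain the same bound with $d^{3/2}$ in place of $d$.

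The ratio $d/N$ is optimal. On a product of discs, every grid with $N$ steps has error at least $c\min(1,d/N)$, whether exiting points are discarded or projected. The upper bounds extend to reflected Ornstein--Uhlenbeck noising, and they are dimension-free for data with bounded density ratio to the equilibrium law. The Poisson bound extends to learned scores under a growth bound and a one-sided Lipschitz bound, with additional interior and boundary error terms. The proof replaces the Gaussian formulas of the whole-space theory by an estimate of Alexandrov--Bakelman--Pucci type, in which the loss of mass through the boundary is controlled by the dissipation of Fisher information.
\end{abstract}

\maketitle
\tableofcontents

%=====================================================================
\section{Reflected diffusion models and their deterministic samplers}\label{sec:intro}
%=====================================================================

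\subsection{Sampling with the probability-flow ODE}

Reflected diffusion models \cite{LouErmon,Fishman} generate data subject to a constraint $x\in\bar\Omega$. The data law $\mu_0$ is noised by a diffusion with normal reflection,
\begin{equation}\label{eq:sde}
d\mathsf X_t=-\nabla V(\mathsf X_t)\dd t+\sqrt2\dd W_t-\nu(\mathsf X_t)\dd\mathsf L_t,\qquad \mathsf X_0\sim\mu_0,
\end{equation}
where $\nu$ is the outer normal and $\mathsf L$ is the boundary local time. Up to a change of time, a constant $V$ gives the variance-exploding model and $V=|x|^2/2$ gives the variance-preserving model. We normalise $V$ so that the equilibrium law is $\pi=e^{-V}\one_\Omega\dd x$. We write $\mu_t=p_t\dd x$ for the law of $\mathsf X_t$, and
\[
\ell_t:=\log\frac{d\mu_t}{d\pi},\qquad\text{so that}\qquad \nabla\ell_t=\nabla V+\nabla\log p_t .
\]
The Fokker--Planck equation of \eqref{eq:sde} is the no-flux continuity equation with velocity $-\nabla\ell_t$. Cont \cite{Cont} proved that, in a $C^{2,\alpha}$ domain and at positive times, this velocity generates a flow which stays in $\bar\Omega$ and transports the marginals $\mu_t$. No reflection is needed, because the velocity is tangent to the boundary.

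In practice the flow is discretised. Given a grid $T=t_0>t_1>\dots>t_{k_*}=\delta$ with steps $h_k=t_k-t_{k+1}$, the \emph{reflection-free Euler sampler} is
\begin{equation}\label{eq:euler}
X_{t_{k+1}}=X_{t_k}+h_k\nabla\ell_{t_k}(X_{t_k}).
\end{equation}
If an iterate falls outside $\Omega$, the sampler stops and returns a failure symbol $\dagger$. We write $\rho$ for the law of the output on $\Omega\cup\{\dagger\}$, given the grid. Thus $\TV(\rho,\mu_\delta)$ bounds the probability of exit. An upper bound on it remains valid under any rule for repairing the trajectories that exit.

\subsection{From confined flows to confined algorithms}

We study the following question.
\begin{center}
How many Euler steps does the reflection-free sampler need,\\ and how does this number depend on the domain?
\end{center}

In the whole space, Li, Wei, Chi and Chen \cite{LWCC} bounded the total variation error of the corresponding sampler by $Cd\log^4N/N$, for $N\ge Cd^2\log^5N$ steps and boundedly supported data. See \cite{HHL} for higher-order schemes and \cite{LHC} for bounds in terms of an intrinsic dimension. This theory uses the fact that $\mu_t$ is a Gaussian convolution, so that the derivatives of the score are posterior moments. In a domain three obstacles appear.
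\begin{itemize}
\item There is in general no Gaussian representation. The Schauder estimates used in its place in \cite{Cont} have constants that depend on the boundary and on the dimension.
\item The score need not be Lipschitz. Near an obtuse corner of a polygon, $\nabla^2\ell_t$ is in general unbounded above and below, so the Euler map need not be injective for any step size.
\item Tangency confines the flow but not the scheme: a tangent step leaves a curved convex domain.
\end{itemize}

Existing work on reflected models gives statistical rates for the stochastic sampler \cite{HST}, identifies the boundary condition that a learned score should satisfy and measures leakage numerically \cite{WK}, and discusses the stability of the continuous flow \cite{Cont2}. On manifolds, polynomial step counts for a stochastic sampler are proved in \cite{Xu}. We know of no earlier bound with explicit dependence on the dimension for \eqref{eq:euler} in a domain with boundary.

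\subsection{Main results}

Our bounds involve a single parameter $n$.

\begin{assumption}[N]\label{ass:N}
The set $\Omega\subset\R^d$ is bounded, open and convex. The potential $V$ is smooth near $\bar\Omega$ and convex on $\Omega$, and $\mu_0$ is a probability measure on $\bar\Omega$. The number $n\ge1$ satisfies one of the following:
\begin{itemize}
\item[(N1)] $n=d+\kappa$, where $\kappa\ge0$ and $\nabla V\otimes\nabla V\le\kappa\nabla^2V$ in $\Omega$;
\item[(N2)] $\mu_0\le e^n\pi$.
\end{itemize}
\end{assumption}

Condition (N1) places no restriction on the data. It holds with $n=d$ for the variance-exploding model, and with $n=d+\sup_\Omega|x|^2$ for the variance-preserving model. Condition (N2) does not involve the dimension. Throughout, $T\ge e\delta>0$,
\[
L:=\log(T/\delta),
\]
and $C,c$ are positive universal constants.

The \emph{Poisson grid with parameter $N\ge1$} consists of $T$, $\delta$ and the points of a Poisson process on $(\delta,T)$ with intensity $N\dd t/(Lt)$, independent of $X_T$. It has $N+1$ steps on average, and its law depends neither on the data nor on the domain. Once the grid is drawn, the sampler is a deterministic map.

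\begin{thmx}[Convergence in every convex domain; Section \ref{sec:poisson}]\label{thm:A}
Under \textup{(N)}, the sampler \eqref{eq:euler} on the Poisson grid, started from $X_T\sim\mu_T$, satisfies
\[
\E\,\TV(\rho,\mu_\delta)\le C\,\frac{nL^2}{N}.
\]
If $X_T\sim\pi$, the same bound holds with the additional term $\exp(-\lfloor T/(\diam\Omega)^2\rfloor)$.
\end{thmx}

The constant does not depend on the curvature of the boundary, on its corners, or on the inradius. The diameter enters only through the mixing time. There is no lower threshold on $N$.

\begin{thmx}[Deterministic grids; Section \ref{sec:contact}]\label{thm:B}
Under \textup{(N)}, the sampler \eqref{eq:euler} on the grid $t_k=Te^{-kL/N}$, $0\le k\le N$, started from $X_T\sim\mu_T$, satisfies
\[
\TV(\rho,\mu_\delta)\le C\,\frac{n^{3/2}L^2}{N}.
\]
If $\Omega$ is a box and $V$ is constant, then $n^{3/2}$ may be replaced by $d$. Starting from $\pi$ adds the same term as in Theorem \ref{thm:A}.
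\end{thmx}

Theorem \ref{thm:learned} extends Theorem \ref{thm:A} to a learned field that satisfies a growth bound and a one-sided Lipschitz bound. The additional terms measure the error in the field, in its first derivatives and at the boundary. All of them are weighted by $\mu_t$.

\subsection{Sharpness}

The boundary alone forces the ratio $d/N$, even for smooth data and for grids adapted to the data.

\begin{thmx}[Leakage; Section \ref{sec:lower}]\label{thm:C}
For every $d\ge2$ there are a bounded convex domain $\Omega\subset\R^d$ and a law $\mu_0$ with smooth positive density such that the following holds, with $V$ constant. For all $\delta\le1$, $T\ge2$ and every grid with at most $N$ steps, the sampler \eqref{eq:euler} started from $\mu_T$ or from $\pi$ satisfies
\[
\TV(\rho,\mu_\delta)\ge c\min\{1,d/N\}.
\]
The same holds if exiting iterates are projected onto $\bar\Omega$ instead of being discarded.
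\end{thmx}

For fixed $\delta$ and $T$ in this range, the worst-case error of the variance-exploding sampler on the Poisson grid, started from $\mu_T$, is therefore of exact order $\min\{1,d/N\}$. No other choice of grid improves this order.

\subsection{A contact-set estimate for the Euler map}

The Euler map is the gradient of $|x|^2/2+h\ell_t$. We restrict it to the set where the graph of $\ell_t$ can be touched from below by a concave paraboloid of opening $1/h$. On this set the map is monotone, and its Jacobian is bounded by a quantity that involves only first derivatives of $\ell$ in space and time. By the no-flux condition and convexity, the image of this set is all of $\Omega$.

This use of contact sets is the Alexandrov--Bakelman--Pucci (ABP) method, in the form used for Neumann problems by Cabr\'e \cite{Cabre} and by Cabr\'e, Ros-Oton and Serra \cite{CRS}; see also \cite{Savin}. We combine it with De Giorgi's variational interpolation \cite[Chapter~3]{AGS}. The error in the log-density is then bounded by a quadrature error for the scalar function $\partial_t\ell-\frac12|\nabla\ell|^2$. Summing these errors in absolute value gives Theorem \ref{thm:B}. On a Poisson grid they telescope up to a martingale, which gives Theorem \ref{thm:A}.

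Following the density ratio along trajectories until it becomes large is an idea from \cite{LWCC}. Random evaluation times have been used in other forms to cancel discretisation bias \cite{ShenLee,KN}.

\subsection{Outline}
Section \ref{sec:prelim} proves estimates on the score that are uniform over convex domains. Section \ref{sec:contact} analyses one Euler step and proves Theorem \ref{thm:B}. Section \ref{sec:poisson} proves Theorem \ref{thm:A} and its extension to learned fields. Section \ref{sec:lower} proves Theorem \ref{thm:C}, and Section \ref{sec:discussion} discusses consequences and remaining questions.

%=====================================================================
\section{Definitions and preliminary results}\label{sec:prelim}
%=====================================================================

Assumption (N) is in force until the end of Section \ref{sec:poisson}. Let $\gen=\Delta-\nabla V\cdot\nabla$, and let $P_t$ be the semigroup on $L^2(\pi)$ associated with the form $\int|\nabla f|^2\dd\pi$ on $H^1(\Omega)$. Write $\mu_t=u_t\pi$.

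We use the standard theory of the Neumann heat kernel in a bounded Lipschitz domain (see \cite{GSC}). The function $u$ is positive and continuous on $\bar\Omega\times(0,\infty)$ and smooth in $\Omega\times(0,\infty)$. The map $t\mapsto u_t$ is smooth from $(0,\infty)$ to $H^1(\Omega)\cap C(\bar\Omega)$. The equation and the no-flux condition together read
\begin{equation}\label{eq:NF}
\int\nabla u_t\cdot\nabla f\dd\pi=-\int f\,\partial_tu_t\dd\pi,\qquad f\in H^1(\Omega).
\end{equation}
With $\ell=\log u$, set
\begin{gather*}
H=\nabla^2\ell,\qquad w=|\nabla\ell|^2,\qquad q=\partial_t\ell=\gen\ell+w,\qquad Q=q-\tfrac12w,\\
B=\partial_tq-2\nabla\ell\cdot\nabla q+H(\nabla\ell,\nabla\ell).
\end{gather*}
Thus $B$ is the second derivative of $\ell$ along the space-time direction $(-\nabla\ell,1)$. The functions $\ell$, $q$ and $\partial_tq$ are bounded on $\Omega$, locally uniformly in $t>0$.

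Matrix norms are Frobenius norms. We write $\av f_t=\int f\dd\mu_t$ and $\|f\|_{r,t}=\av{|f|^r}_t^{1/r}$, where a time-dependent $f$ is evaluated at time $t$. Let $I(t)=\av w_t$ be the Fisher information, and put
\begin{align*}
G_1(t)&=-I'(t),\\
G_2(t)&=\av{(w+n/t)|H|^2+|\nabla q|^2}_t,\\
G_3(t)&=\av{(\partial_tq)^2+(w+n/t)(|\nabla q|^2+|\nabla w|^2)}_t .
\end{align*}

\begin{lemma}[Uniform estimates]\label{lem:est}
For every $t>0$:
\begin{itemize}
\item[(i)] $\|w\|_{4,t}\le Cn/t$, $\ \|q\|_{4,t}\le C\sqrt n/t$, $\ \|\partial_tq\|_{2,t}\le Cn/t^2$, and $\int_t^{2t}\av{|\nabla q|^2}_s\dd s\le Cn/t^2$;
\item[(ii)] $G_1\ge0$, and $\int_t^{2t}G_j\le C(n/t)^j$ for $j=1,2,3$;
\item[(iii)] $\TV(\mu_t,\pi)\le\exp(-\lfloor t/(\diam\Omega)^2\rfloor)$.
\end{itemize}
Moreover, for a.e.\ $t$,
\begin{equation}\label{eq:meanB}
\av B_t=\tfrac12G_1(t),\qquad \av{B^2}_t\le CG_3(t).
\end{equation}
\end{lemma}

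\begin{proof}
In Steps 1--3 we assume that $\partial\Omega$ is smooth, so that $u$ is smooth up to the boundary for $t>0$.

\emph{Step 1: pointwise inequalities.} Let $\square=\partial_t-\gen-2\nabla\ell\cdot\nabla$ and $\Gamma_2=|H|^2+\nabla^2V(\nabla\ell,\nabla\ell)$. Differentiating the equation and using Bochner's formula,
\[
\square\ell=-w,\qquad\square q=0,\qquad\square w=-2\Gamma_2 .
\]
On the boundary, $\partial_\nu\ell=\partial_\nu q=0$ and $\partial_\nu w=-2\,\mathrm{II}(\nabla\ell,\nabla\ell)\le0$, where $\mathrm{II}\geq0$ is the second fundamental form.

Under (N1) we have $\Gamma_2\ge(\gen\ell)^2/n$. Hence $a=\gen\ell=q-w$ satisfies $\square a\ge2a^2/n$ and $\partial_\nu a\ge0$. Under (N2) we use instead $\square(tw+\ell)\le0$ and $\ell\le n$. The maximum principle gives the inequalities of Li--Yau \cite{LiYau} and Hamilton \cite{Hamilton}:
\begin{equation}\label{eq:LY}
w\le q+\frac n{2t}\quad\text{under (N1)},\qquad tw\le n-\ell\quad\text{under (N2)}.
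\end{equation}

We also use the gradient bound $|\nabla P_\tau f|\le P_\tau|\nabla f|$, valid for convex $V$ and a convex boundary \cite[Chapter~3]{Wang}. For $f>0$ and $1<\alpha\le2$, the usual interpolation \cite{BGL} and the joint convexity of $(a,b)\mapsto a^{\alpha-2}b^2$ give
\begin{align*}
P_\tau f^\alpha-(P_\tau f)^\alpha&=\alpha(\alpha-1)\int_0^\tau P_\sigma\big[(P_{\tau-\sigma}f)^{\alpha-2}|\nabla P_{\tau-\sigma}f|^2\big]\dd\sigma\\
&\ge\alpha(\alpha-1)\tau\,(P_\tau f)^{\alpha-2}|\nabla P_\tau f|^2 .
\end{align*}
Consequently, for bounded $f$ of either sign and $\alpha\in\{4/3,2\}$,
\begin{equation}\label{eq:reverse}
|\nabla P_\tau f|\le C\tau^{-1/2}(P_\tau|f|^\alpha)^{1/\alpha}.
\end{equation}
The case $\alpha=2$ also gives $\|\nabla P_\tau f\|_\infty\le\|f\|_\infty/\sqrt{2\tau}$.

\emph{Step 2: moments.} If $\partial_\nu g=0$, then $\int f\,P_\tau\gen g\dd\pi=-\int\nabla P_\tau f\cdot\nabla g\dd\pi$. H\"older's inequality in $L^r(\mu_{t-\tau})$, the bound \eqref{eq:reverse} and duality give
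\begin{equation}\label{eq:dual}
\Big\|\frac{P_\tau\gen g}{u_t}\Big\|_{r,t}\le\frac C{\sqrt\tau}\Big\|\frac{\nabla g}{u_{t-\tau}}\Big\|_{r,t-\tau},\qquad r\in\{2,4\},\quad 0<\tau<t.
\end{equation}
With $\tau=t/2$ and $g=u_{t/2}$ this reads $\|q\|_{r,t}^2\le Ct^{-1}\|w\|_{r/2,t/2}$.

Under (N1), $\av q_t=0$ and \eqref{eq:LY} give $\|w\|_{1,t}\le n/(2t)$. Alternating the last inequality with \eqref{eq:LY}, we bound in turn $\|q\|_{2,t}$, $\|w\|_{2,t}$, $\|q\|_{4,t}$ and $\|w\|_{4,t}$. This gives the first two bounds in (i). Under (N2), the bound on $\|w\|_{4,t}$ follows from \eqref{eq:LY} and $\mu_t(\ell_t\le-s)\le e^{-s}$, and the bound on $\|q\|_{4,t}$ follows from it.

\emph{Step 3: dissipation.} For smooth $f$,
\begin{equation}\label{eq:ddt}
\frac d{dt}\av f_t=\av{\square f}_t+\int_{\partial\Omega}p_t\,\partial_\nu f .
\end{equation}
Apply this to $f=w,w^2,w^3,q^2,q^4$. In each case the boundary term is nonpositive. With all integrals taken over $(t,\infty)$, we obtain
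\begin{gather*}
\int\av{|H|^2}\le\frac{Cn}t,\qquad\int\av{w|H|^2+|\nabla w|^2}\le\frac{Cn^2}{t^2},\qquad\int\av{w|\nabla w|^2}\le\frac{Cn^3}{t^3},\\
\int\av{|\nabla q|^2}\le\frac{Cn}{t^2},\qquad\int\av{q^2|\nabla q|^2}\le\frac{Cn^2}{t^4}.
\end{gather*}
Next, $\square(wq^2)\le-2w|\nabla q|^2-4q\nabla q\cdot\nabla w$. By \eqref{eq:ddt}, Cauchy--Schwarz and the bounds just obtained, $\int\av{w|\nabla q|^2}\le Cn^2/t^3$.

Finally, take $g=\partial_tu_{t-\tau}$ and $r=2$ in \eqref{eq:dual}. This gives
\[
\|\partial_t^2u/u\|_{2,t}^2\le C\tau^{-1}\av{|\nabla q|^2+q^2w}_{t-\tau}.
\]
Averaging over $\tau\in(t/4,t/2)$ bounds the left side by $Cn^2/t^4$. Since $\partial_tq=\partial_t^2u/u-q^2$, this completes (i), and (ii) for $j=2,3$.

\emph{Step 4: general convex domains.} Let $\Omega_j\Subset\Omega$ be smooth convex domains increasing to $\Omega$, and fix $t'>0$. Let $u^j$ solve the Neumann problem in $\Omega_j$ for $t>t'$, with datum $u_{t'}|_{\Omega_j}$. After normalisation, (N1) is inherited, and (N2) is inherited with $n+1$ for large $j$.

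The functions $u^j$ are uniformly bounded above and below, and the energy estimate bounds $\one_{\Omega_j}\nabla u^j$ in $L^2$ of space-time. By interior regularity, a subsequence converges locally with all derivatives. The limit is an energy solution of \eqref{eq:NF} with datum $u_{t'}$, so it equals $u$. Fatou's lemma transfers the bounds of Steps 2--3, with $t-t'$ in place of $t$, and we let $t'\downarrow0$.

In $\Omega_j$, the gradient bound and Cauchy--Schwarz give $|\nabla P_\tau f|^2/P_\tau f\le P_\tau(|\nabla f|^2/f)$. Passing to the limit, $I(t)\le I(t')$. Hence $G_1\ge0$ and $\int_t^{2t}G_1\le I(t)\le Cn/t$.

The bound $\|\nabla P_\tau f\|_\infty\le\|f\|_\infty/\sqrt{2\tau}$ passes to the limit in the same way. At $\tau=(\diam\Omega)^2$ it shows that $P_\tau$ contracts oscillations by the factor $1/(2\sqrt2)<1/e$. This proves (iii).

\emph{Step 5: the mean of $B$.} For a.e.\ $t$, both $q$ and $w$ belong to $H^1(\Omega)$. Then \eqref{eq:NF} gives
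\[
\av{\nabla\ell\cdot\nabla q}=-\av{q^2},\qquad \av{H(\nabla\ell,\nabla\ell)}=\tfrac12\av{\nabla\ell\cdot\nabla w}=-\tfrac12\av{qw}.
\]
Differentiating $\av q=0$ gives $\av{\partial_tq}=-\av{q^2}$. Hence $\av B=\av{q^2}-\frac12\av{qw}$. On the other hand, $I'=\av{qw}+2\av{\nabla\ell\cdot\nabla q}=\av{qw}-2\av{q^2}$. This proves the identity in \eqref{eq:meanB}. The inequality follows from $H\nabla\ell=\frac12\nabla w$.
\end{proof}

%=====================================================================
\section{Contact sets and the Euler step}\label{sec:contact}
%=====================================================================

\subsection{Contact points are interior}

The first lemma is the form of tangency that we need. It uses only the weak no-flux condition.

\begin{lemma}[Interior contact]\label{lem:interior}
Let $\tau,h>0$ and $y\in\Omega$. Every minimiser over $\bar\Omega$ of $\Phi(x)=\ell_\tau(x)+|x-y|^2/(2h)$ lies in $\Omega$.
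\end{lemma}

\begin{proof}
Suppose that $x_0\in\partial\Omega$ is a minimiser. Let $\nu_0$ be the outer unit normal of a supporting hyperplane at $x_0$, so that $z(x)=(x_0-x)\cdot\nu_0\ge0$ on $\bar\Omega$. Let $r_0=\operatorname{dist}(y,\partial\Omega)$. By convexity, $(x-y)\cdot\nu(x)\ge r_0$ for a.e.\ $x\in\partial\Omega$. For $\beta>0$ put
\[
g=\frac{r_0}{2h}z-\beta z^2+|x-x_0|^2,\qquad\Psi=\Phi+g .
\]
Given $\beta$, there is a closed ball $\mathsf B$ centred at $x_0$ such that $|\nabla g|\le r_0/h$ on $\mathsf B$ and $g>0$ on $(\mathsf B\cap\bar\Omega)\setminus\{x_0\}$. We have $\gen\ell_\tau\le\sup q_\tau$ and $\Delta g=2d-2\beta$. So for $\beta$ large, $\gen\Psi<0$ in $\mathsf B\cap\Omega$.

The point $x_0$ is the strict minimum of $\Psi$ on $\mathsf B\cap\bar\Omega$. For small $\eta>0$, the function $\chi=(\Psi(x_0)+\eta-\Psi)_+$ therefore vanishes near $\partial\mathsf B$. Extended by zero, it is a nonzero element of $H^1\cap L^\infty(\Omega)$. Testing \eqref{eq:NF} with $\chi/u_\tau$ gives $\int\nabla\ell_\tau\cdot\nabla\chi\dd\pi=-\int\chi\gen\ell_\tau\dd\pi$. Applying the divergence theorem to the smooth part of $\Psi$, we get
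\[
-\int|\nabla\chi|^2\dd\pi=\int\nabla\Psi\cdot\nabla\chi\dd\pi=-\int\chi\gen\Psi\dd\pi+\int_{\partial\Omega}\Big(\frac{x-y}h+\nabla g\Big)\cdot\nu\,\chi e^{-V}>0,
\]
a contradiction.
\end{proof}

Let $\Gamma(\tau,h)$ be the set of $x\in\Omega$ such that $x+h\nabla\ell_\tau(x)\in\Omega$ and
\begin{equation}\label{eq:contact}
\ell_\tau(x')\ge\ell_\tau(x)+\nabla\ell_\tau(x)\cdot(x'-x)-\frac{|x'-x|^2}{2h}\qquad\text{for all }x'\in\Omega .
\end{equation}
This set decreases as $h$ increases, and $\Id+hH\ge0$ on it. By Lemma \ref{lem:interior}, the minimisers of $\Phi$ are exactly the points $x\in\Gamma(\tau,h)$ with $x+h\nabla\ell_\tau(x)=y$.

For $x\in\Omega$ and $a\in\R^d$ define
\[
D(x,a)=\begin{cases}V(x+a)-V(x)-\nabla V(x)\cdot a&\text{if }x+a\in\Omega,\\+\infty&\text{otherwise.}\end{cases}
\]
This function is nonnegative, convex in $a$, and zero at $a=0$. With $H$ and $\ell$ evaluated at time $\tau$, set
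\begin{align*}
\omega_{\tau,h}&=\one_{\Gamma(\tau,h)}\det(\Id+hH)\exp\big(-h\tr H-D(\cdot,h\nabla\ell)\big),\\
\Theta_\tau(\cdot,h)&=\one_{\Omega\setminus\Gamma(\tau,h)}+\one_{\Gamma(\tau,h)}\min\big\{1,\,h^2|H|^2+D(\cdot,h\nabla\ell)\big\}.
\end{align*}
The function $\Theta_\tau$ is nondecreasing in $h$. Applying $a-\log(1+a)\ge c\min\{1,a^2\}$ to the eigenvalues of $hH$ gives
\begin{equation}\label{eq:omega}
0\le\omega_{\tau,h}\le1,\qquad\Theta_\tau(\cdot,h)\le C(1-\omega_{\tau,h}).
\end{equation}

\subsection{The one-step estimate}

\begin{proposition}[One Euler step]\label{prop:step}
Let $0<h<\tau$ and $t=\tau-h$. Then
\begin{align}
\TV\big((\Id+h\nabla\ell_\tau)_\#\mu_\tau,\ \mu_t\big)&\le\int_0^hs\,\av{B_+}_{t+s}\dd s,\label{eq:stepTV}\\
\av{\Theta_\tau(\cdot,h)}_\tau&\le C\int_{\tau-h}^\tau\big(hG_1+h^3G_3\big).\label{eq:stepTheta}
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1: change of variables.} For $y\in\Omega$ and $s>0$ let
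\[
F(s,y)=\min_{x\in\bar\Omega}\Big\{\ell_{t+s}(x)+\frac{|x-y|^2}{2s}\Big\},\qquad F(0,y)=\ell_t(y).
\]
For fixed $s$, the function $F(s,\cdot)$ is Lipschitz. Where it is differentiable, every minimiser equals $y-s\nabla_yF$. So for a.e.\ $y$ there is a unique minimiser $Y=Y(s,y)$, and it is the only preimage of $y$ in $\Gamma(t+s,s)$ under $\Id+s\nabla\ell_{t+s}$. Put
\[
R(s,y)=\ell_t(y)-\ell_{t+s}(Y)+s\,\gen\ell_{t+s}(Y),\qquad\omega_s=\omega_{t+s,s}.
\]
On $\Gamma(t+s,s)$, the Jacobian of $\Id+s\nabla\ell_{t+s}$ with respect to $\pi$ is
\[
\det(\Id+sH)\,e^{V(x)-V(x+s\nabla\ell)}=\omega_s\,e^{s\gen\ell}.
\]
The area formula gives, for every Borel $f\ge0$,
\begin{equation}\label{eq:area}
\int f(Y(s,y))\,e^{-R(s,y)}\dd\mu_t(y)=\av{f\omega_s}_{t+s}.
\end{equation}

\emph{Step 2: $R$ is a quadrature error.} Fix $y$ and omit it from the notation. The function $F$ is locally semiconcave on $(0,\infty)$, because it is a minimum of functions whose second derivatives in $s$ are locally uniformly bounded. Hence $F'$ has locally bounded variation, and the singular part of its derivative is nonpositive.

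Let $x$ be a minimiser at $s$, so that $x-y=-s\nabla\ell_{t+s}(x)$. For $\sigma$ near $s$, use the competitor $x-(\sigma-s)\nabla\ell_{t+s}(x)$, which lies in $\Omega$. It gives
\[
F(\sigma)\le\ell_{t+\sigma}\big(x-(\sigma-s)\nabla\ell_{t+s}(x)\big)+\tfrac\sigma2\,w_{t+s}(x),
\]
with equality at $\sigma=s$. Therefore $F'(s)=Q_{t+s}(x)$ wherever $F$ is differentiable, and $F''(s)\le B_{t+s}(x)$ for a.e.\ $s$. By the envelope theorem, $F$ is differentiable at every $s$ at which the minimiser is unique. At such $s$, since $\gen\ell=q-w$,
\begin{equation}\label{eq:quadrature}
R(s)=F(0)-F(s)+sF'(s).
\end{equation}
As measures, $dR=s\dd F'\le sB_{t+s}(Y)\dd s$. As $s\downarrow0$ we have $F(s)\to F(0)$ and $sF'(s)\le s\sup q$, so $\limsup_{s\downarrow0} R(s)\le0$.

By \eqref{eq:area} and Lemma \ref{lem:est}, the function $s\,e^{-R}|B_{t+s}(Y)|$ is integrable for $ds\otimes\mu_t$ on $(0,h)\times\Omega$. Apply the chain rule for functions of bounded variation \cite[Theorem~3.96]{AFP} to the increasing function $1-e^{-R}$. For a.e.\ $y$ we obtain
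\begin{equation}\label{eq:chain}
1-e^{-R(h,y)}\le\int_0^hs\,B_{t+s}(Y(s,y))\,e^{-R(s,y)}\dd s .
\end{equation}

\emph{Step 3: total variation.} By \eqref{eq:area}, the Euler map sends $\omega_h\mu_\tau$ to $e^{-R(h,\cdot)}\mu_t$. Since $\omega_h\le1$, the left side of \eqref{eq:stepTV} is at most $\int(1-e^{-R(h,y)})_+\dd\mu_t$. By \eqref{eq:chain} and \eqref{eq:area}, this is at most $\int_0^hs\av{\omega_sB_+}_{t+s}\dd s$, which proves \eqref{eq:stepTV}.

\emph{Step 4: the missing mass.} Let $m(s)=\av{1-\omega_s}_{t+s}$. By \eqref{eq:area}, $m(s)=\int(1-e^{-R(s,y)})\dd\mu_t$. We now integrate \eqref{eq:chain} keeping the sign of $B$. Using $(1-\omega_s)^2\le1-\omega_s$, we find for every $h'\le h$
\[
m(h')\le\int_0^{h'}s\av{\omega_sB}_{t+s}\dd s\le\int_0^{h'}s\Big(\av B_{t+s}+m(s)^{1/2}\|B\|_{2,t+s}\Big)\dd s .
\]
Let $m^*=\sup_{s\le h}m(s)\le1$. By \eqref{eq:meanB}, $G_1\ge0$ and Cauchy--Schwarz,
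\[
m^*\le\frac h2\int_t^\tau G_1+\Big(m^*h^3\int_t^\tau\av{B^2}\Big)^{1/2}.
\]
Hence $m^*\le h\int_t^\tau G_1+h^3\int_t^\tau\av{B^2}$. Together with \eqref{eq:omega} and \eqref{eq:meanB}, this gives \eqref{eq:stepTheta}.
\end{proof}

\begin{remark}[Why curvature does not appear]\label{rem:reilly}
In a smooth domain, \eqref{eq:ddt} gives
\[
\tfrac12G_1=\av{\Gamma_2}+\int_{\partial\Omega}\mathrm{II}(\nabla\ell,\nabla\ell)\,p .
\]
A tangent step $h\nabla\ell$ overshoots the boundary by about $\frac12h^2\,\mathrm{II}(\nabla\ell,\nabla\ell)$. So the boundary term is, to leading order, the rate at which Euler steps lose mass. It can be large at a given time, but its time integral is bounded by the drop in Fisher information, whatever the domain. Estimate \eqref{eq:stepTheta} is a non-asymptotic form of this observation which remains valid at corners.
\end{remark}

\subsection{Proof of Theorem \ref{thm:B}}

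We may assume $N\ge L$, so that $h_k\le\varepsilon t_{k+1}$ with $\varepsilon=2L/N$. Each step is a map of $\Omega\cup\{\dagger\}$ into itself and so contracts total variation. The triangle inequality and \eqref{eq:stepTV} give
\[
\TV(\rho,\mu_\delta)\le\varepsilon\int_\delta^Tt\,\av{B_+}_t\dd t .
\]
By Cauchy--Schwarz and Lemma \ref{lem:est}, each dyadic interval contributes at most $Cn^{3/2}$ to the integral. At most $CL$ such intervals are needed, which proves the first bound.

If $\Omega$ is a box and $V$ is constant, the method of images writes $u_t$ as a mixture of Gaussians with covariance $2t\,\Id$. Hence $H\ge-\Id/(2t)$, and
\[
\av{B_+}=\av B+\av{B_-}\le\tfrac12G_1+\|\partial_tq\|_{2,t}+2\av w^{1/2}\av{|\nabla q|^2}^{1/2}+\frac{\av w}{2t}.
\]
By Lemma \ref{lem:est} with $n=d$, each dyadic interval now contributes at most $Cd$. Starting from $\pi$ changes $\rho$ by at most $\TV(\mu_T,\pi)$, which is bounded in Lemma \ref{lem:est}(iii). \qed

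%=====================================================================
\section{Poisson grids and learned scores}\label{sec:poisson}
%=====================================================================

\subsection{Assumptions and statement}

We prove Theorem \ref{thm:A} together with its extension to an approximation $b_t$ of $\nabla\ell_t$.

\begin{assumption}[S]\label{ass:S}
The field $b:\Omega\times[\delta,T]\to\R^d$ is Borel, and $C^1$ in space. There are constants $K\ge1$ and $M\ge2$ such that, for all $t$ and all $x,x'\in\Omega$,
\[
|b_t|^2\le K\big(|\nabla\ell_t|^2+n/t\big),\qquad(b_t(x)-b_t(x'))\cdot(x-x')\ge-\frac Mt|x-x'|^2 .
\]
\end{assumption}

Let $\zeta_t=b_t-\nabla\ell_t$ be the error in the field, and set
\[
r_t=\frac{\dive(p_t\zeta_t)}{p_t},\qquad\Theta^\zeta_t(x,h)=\min\big\{1,\ h^2|\nabla\zeta_t(x)|^2+D(x,2h\zeta_t(x))\big\},
\]
\begin{equation}\label{eq:scoreerror}
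\mathcal E=\E\sum_{k<k_*}\big\langle h_k(|r|+|\zeta|^2)+\Theta^\zeta(\cdot,h_k)\big\rangle_{t_k}.
\end{equation}

\begin{theorem}[Learned scores]\label{thm:learned}
Assume \textup{(N)} and \textup{(S)}. Run \eqref{eq:euler} with $b$ in place of $\nabla\ell$, on the Poisson grid, from $X_T\sim\mu_T$. Then
\[
\E\,\TV(\rho,\mu_\delta)\le C_K\Big(\frac{nL^2}N+\mathcal E\Big)+(N+1)\exp\Big(-\frac N{2ML}\Big),
\]
where $C_K$ depends only on $K$.
\end{theorem}

\begin{remark}[The error terms]
Let $V$ be constant. Then $|r|\le|\dive\zeta|+|\zeta||\nabla\ell|$, and the contribution of $D$ is $\mu_{t_k}\{x:x+2h_k\zeta(x)\notin\Omega\}$. This is a discrete version of the outward normal trace of the error. On a box it vanishes if $\zeta$ is tangent to the faces and $2h_k\operatorname{Lip}(\zeta)<1$; a parametrisation that enforces tangency on boxes is given in \cite{WK}. Some control of $\zeta$ beyond its $L^2$ norm is necessary even in the whole space \cite{LWCC}.
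\end{remark}

\subsection{A summation lemma}

Put $\varepsilon=L/N$, so that the grid has intensity $dt/(\varepsilon t)$. Both theorems are trivial if $\varepsilon n>1$, so we assume $\varepsilon n\le1$. Let $\bar h_k=\min\{h_k,t_k/4\}$.

\begin{lemma}\label{lem:sum}
For integers $1\le i\le j\le3$,
\[
\E\sum_{k<k_*}\bar h_k^{\,i}\,t_k^{\,j-i}\int_{t_k-2\bar h_k}^{t_k}G_j\le C\varepsilon^in^jL .
\]
\end{lemma}

\begin{proof}
Fix $t$. A grid point $\tau$ with following step $h$ contributes at time $t$ only if $0\le\tau-t\le2\min\{h,\tau/4\}$. This forces $\tau\in[t,2t]$ and $t\in[\delta/2,T]$. The step following $\tau$ is stochastically dominated by an exponential variable of mean $\varepsilon\tau$. Hence
\[
\E\big[h^i\one_{\{2h\ge\tau-t\}}\big]\le C(\varepsilon t)^i\exp\Big(-\frac{\tau-t}{8\varepsilon t}\Big).
\]
By Mecke's formula, the sum over grid points is obtained by integrating in $\tau$ against $d\tau/(\varepsilon\tau)$ and adding the point $\tau=T$. It is at most $C(\varepsilon t)^i$. The expectation in the lemma is therefore at most $C\varepsilon^i\int_{\delta/2}^Tt^jG_j\dd t$, and Lemma \ref{lem:est}(ii) concludes.
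\end{proof}

\subsection{Proof of Theorems \ref{thm:A} and \ref{thm:learned}}

For Theorem \ref{thm:A} take $b=\nabla\ell$, $K=1$, $M=2$ and $\mathcal E=0$. The second inequality of (S) may then fail. It is used only for injectivity in Step 1, where the contact set replaces it. In this proof constants may depend on $K$. Put
\[
\mathfrak e=\varepsilon nL+\mathcal E,\qquad\theta_\tau(x,s)=\Theta_\tau(x,2s)+\Theta^\zeta_\tau(x,s).
\]
The function $\theta_\tau$ is nondecreasing in $s$. By \eqref{eq:stepTheta}, Lemma \ref{lem:sum} and $\varepsilon n\le1$,
\begin{equation}\label{eq:thetasum}
\E\sum_{k<k_*}\av{\theta(\cdot,\bar h_k)}_{t_k}\le C\mathfrak e .
\end{equation}

\emph{Step 1: good trajectories.} For $t\in[\delta,T)$ let $t^+$ be the smallest grid point strictly greater than $t$, and let $s=t^+-t$. A superscript $+$ denotes evaluation at $(X_{t^+},t^+)$. Interpolate the scheme by $X_t=X_{t^+}+s\,b^+$, and set
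\[
U_t=\nabla\ell_t(X_t)-(\nabla\ell)^+,\qquad Z_t=Q^+-Q_t(X_t),\qquad\Lambda_t=\ell_t(X_t)-\ell_T(X_T)+\log j_t,
\]
where $j_t$ is the Jacobian of $X_T\mapsto X_t$ with respect to $\pi$.

Let $A_T$ be the sure event. For $t<T$, let $A_t$ be the event that the following conditions hold at all times in $[t,T)$:
\[
\text{(a) } s\le\frac{t^+}{2M};\qquad\text{(b) }\theta_{t^+}(X_{t^+},s)\le\frac1{16};\qquad\text{(c) }|U|^2\le\frac n{t^+};\qquad\text{(d) }\Lambda\ge-1 .
\]
Condition (b) implies $X_{t^+}\in\Gamma(t^+,2s)$ and $s|\nabla b^+|\le\frac12$. By convexity of $D$ it also implies
\begin{equation}\label{eq:Dconvex}
D(X_{t^+},sb^+)\le\tfrac12D\big(X_{t^+},2s(\nabla\ell)^+\big)+\tfrac12D(X_{t^+},2s\zeta^+)\le\theta_{t^+}(X_{t^+},s).
\end{equation}
So the trajectory stays in $\Omega$, its Jacobian is positive, and (c) and (d) make sense.

Any two points satisfying (a) and (b) obey
\[
s\,(b_{t^+}(x)-b_{t^+}(x'))\cdot(x-x')\ge-\tfrac12|x-x'|^2 .
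\]
For a learned field this follows from (S) and (a). For the exact score it follows by adding the two inequalities \eqref{eq:contact} with $h=2s$. Thus, for a fixed grid, $X_T\mapsto X_t$ is injective on $A_t$. Changing variables and then using (d), we get for every Borel $f\ge0$
\begin{equation}\label{eq:domination}
\E\big[\one_{A_t}e^{\Lambda_t}f(X_t)\mid\text{grid}\big]\le\av f_t,\qquad\E\big[\one_{A_t}f(X_t)\mid\text{grid}\big]\le3\av f_t .
\end{equation}

\emph{Step 2: variation within a step.} On $A_t$, the growth bound and (c) give $|b^+|^2\le3K(w_t(X_t)+n/t)$. Along a step,
\[
\frac{dU}{ds}=Hb^+-\nabla q,\qquad\frac{dZ}{ds}=\partial_tq-\nabla\ell\cdot\nabla q-b^+\cdot\big(\nabla q-\tfrac12\nabla w\big),
\]
with the derivatives of $\ell$ evaluated at $(X_t,t)$. Both $U$ and $Z$ tend to zero as $s\downarrow0$. Cauchy--Schwarz in $s$ and \eqref{eq:domination} give
\begin{align*}
\E\Big[\sup_{t\in[t_{k+1},t_k)}\one_{A_t}|U_t|^2\Bigm|\text{grid}\Big]&\le C\bar h_k\int_{t_k-\bar h_k}^{t_k}G_2,\\
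\E\Big[\sup_{t\in[t_{k+1},t_k)}\one_{A_t}Z_t^2\Bigm|\text{grid}\Big]&\le C\bar h_k\int_{t_k-\bar h_k}^{t_k}G_3 .
\end{align*}
In the $k$th step, $A_t$ can hold only during a time $\bar h_k$. Lemma \ref{lem:sum} therefore yields
\begin{equation}\label{eq:UZ}
\E\int_\delta^T\one_{A_t}|U_t|^2\dd t\le C(\varepsilon n)^2L,\qquad\varepsilon\,\E\int_\delta^Tt\,\one_{A_t}Z_t^2\dd t\le C(\varepsilon n)^3L .
\end{equation}
With Markov's inequality it also yields
\begin{equation}\label{eq:Uhit}
\Prob\big(\text{for some }t,\ A_t\text{ holds and }|U_t|^2=n/t^+\big)\le C\varepsilon nL .
\end{equation}

\emph{Step 3: the density ratio.} On $A_t$,
\[
\Lambda_t-\Lambda_{t^+}=\ell_t(X_t)-\ell^++\log\det(\Id+s\nabla b^+)-s(\nabla V)^+\cdot b^+-D(X_{t^+},sb^+).
\]
Since $s|\nabla b^+|\le\frac12$, the logarithm differs from $s(\dive b)^+$ by at most $s^2|\nabla b^+|^2\le C\theta_{t^+}(X_{t^+},s)$. The last term is controlled by \eqref{eq:Dconvex}. By the definition of $r$,
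\[
\dive b-\nabla V\cdot b=q+r-b\cdot\nabla\ell .
\]
Writing $\ell_t(X_t)-\ell^+$ as an integral along the step, we find
\[
\Lambda_t-\Lambda_{t^+}=\int_t^{t^+}\big(q^+-q+b^+\cdot U\big)\dd t'+s\,r^++O\big(\theta_{t^+}(X_{t^+},s)\big).
\]
Now $b^+\cdot U=\frac12(w-w^+)-\frac12|U|^2+\zeta^+\cdot U$. So the integrand equals $Z+O(|U|^2+|\zeta^+|^2)$. Summing over the steps, on $A_t$ we have
\begin{equation}\label{eq:LambdaZ}
\Big|\Lambda_t-\int_t^TZ_{t'}\dd t'\Big|\le C\mathcal R,
\end{equation}
where
\[
\mathcal R=\int_\delta^T\one_{A_t}|U_t|^2\dd t+\sum_{k<k_*}\one_{A_{t_k}}\big[h_k(|r|+|\zeta|^2)+\theta(\cdot,\bar h_k)\big](X_{t_k},t_k).
\]
By \eqref{eq:scoreerror}, \eqref{eq:thetasum}, \eqref{eq:domination} and \eqref{eq:UZ}, we have $\E\mathcal R\le C\mathfrak e$.

\emph{Step 4: cancellation on the Poisson grid.} The variable $\one_{A_t}Z_t$ is a measurable function of $t$, of $X_T$, and of the grid points strictly above $t$. It is therefore predictable when time runs downwards. The compensated sum
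\[
\mathcal M_t=\int_t^T\one_{A_{t'}}Z_{t'}\dd t'-\varepsilon\sum_{i\ge1:\ t_i>t}t_i\,\one_{A_{t_i}}Z_{t_i}
\]
is a martingale in that direction, with $\E\mathcal M_\delta^2=\varepsilon\,\E\int_\delta^Tt\one_{A_t}Z_t^2\dd t$. By Doob's inequality and \eqref{eq:UZ},
\[
\E\sup_t|\mathcal M_t|\le C(\varepsilon n)^{3/2}L^{1/2}\le C\varepsilon nL .
\]
Write $Q_i=Q_{t_i}(X_{t_i})$, so that $Z_{t_i}=Q_{i-1}-Q_i$. For $t\in[t_{k+1},t_k)$, summation by parts gives, on $A_t$,
\begin{equation}\label{eq:telescope}
\int_t^TZ_{t'}\dd t'=\mathcal M_t+\varepsilon\Big(TQ_0-\sum_{i<k}h_iQ_i-t_kQ_k\Big).
\end{equation}
Define
\[
\mathcal W=C\mathcal R+\sup_t|\mathcal M_t|+\varepsilon T|Q_0|+\varepsilon\sum_{i<k_*}\one_{A_{t_i}}h_i|Q_i| .
\]
Since $\av{|Q|}_t\le Cn/t$ and $\sum_ih_i/t_i\le L$, the bound \eqref{eq:domination} gives $\E\mathcal W\le C\mathfrak e$. Combining \eqref{eq:LambdaZ} with \eqref{eq:telescope} and using $Q\le q$, we obtain
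\begin{equation}\label{eq:lowerLambda}
\Lambda_t\ge-\mathcal W-\varepsilon\,t^+q^+\qquad\text{on }A_t .
\end{equation}

\emph{Step 5: the probability of failure.} If $A_\delta$ fails, consider the first step in which one of (a)--(d) is violated. Either (a) or (b) is violated in this step, or, by continuity, there is a time $t$ at which $A_t$ holds with equality in (c) or (d). We bound the four possibilities.

A step from $\tau$ is longer than $\tau/(2M)$ with probability at most $(1-\frac1{2M})^{1/\varepsilon}$. So (a) is violated with probability at most $(N+1)e^{-1/(2M\varepsilon)}$.

By Markov's inequality, \eqref{eq:domination} and \eqref{eq:thetasum}, the probability that (b) is violated in that step while (a) holds is at most $C\mathfrak e$. Equality in (c) is covered by \eqref{eq:Uhit}.

By \eqref{eq:lowerLambda}, equality in (d) requires either $\mathcal W\ge\frac12$, or $\varepsilon t_kq_{t_k}(X_{t_k})\ge\frac12$ on $A_{t_k}$ for some $k$. Since $t^2\av{q^2}_t\le Cn$, this has probability at most $C\mathfrak e+C(N+1)\varepsilon^2n\le C\mathfrak e$. Altogether,
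\begin{equation}\label{eq:failure}
\Prob(A_\delta^c)\le C\mathfrak e+(N+1)e^{-1/(2M\varepsilon)} .
\end{equation}

\emph{Step 6: conclusion.} Fix the grid and let $\rho'$ be the image under $X_T\mapsto X_\delta$ of the measure $\one_{A_\delta}\min\{1,e^{\Lambda_\delta}\}\mu_T$. Clearly $\rho'\le\rho$, and $\rho'\le\mu_\delta$ by \eqref{eq:domination}. Hence $\TV(\rho,\mu_\delta)\le1-\rho'(\Omega)$, and
\[
\E\,\TV(\rho,\mu_\delta)\le\Prob(A_\delta^c)+\E\big[\one_{A_\delta}(\Lambda_\delta)_-\big].
\]
By \eqref{eq:lowerLambda} and \eqref{eq:domination}, the last term is at most $\E\mathcal W+C\varepsilon\sqrt n\le C\mathfrak e$. With \eqref{eq:failure}, this proves Theorem \ref{thm:learned}.

For the exact score, $M=2$ and $(N+1)e^{-1/(4\varepsilon)}\le CN\varepsilon^2=C\varepsilon L$. This gives the first assertion of Theorem \ref{thm:A}. The second follows from Lemma \ref{lem:est}(iii). \qed

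%=====================================================================
\section{Leakage through a curved boundary}\label{sec:lower}
%=====================================================================

We now prove Theorem \ref{thm:C}. The idea is that a planar sampler which moves mass along a circle loses a fraction $c/N$ of it, and that these losses accumulate over the factors of a product.

\subsection{Construction}

Let $\mathbb D$ be the unit disc. Let $\phi$ be the first nonconstant Neumann eigenfunction $J_1(\sqrt\lambda\,|x|)\,x_1/|x|$, with eigenvalue $\lambda$, multiplied by a positive constant so that $\max|\phi|=\frac12$. It is smooth on $\bar{\mathbb D}$ and satisfies
\[
\int_{\mathbb D}x_1\phi>0,\qquad\nabla\phi(0,1)\ne0,\qquad|x\cdot\nabla\phi(x)|\le C_0(1-|x|^2).
\]
Let $\Omega=\mathbb D^{\lfloor d/2\rfloor}$, with an extra factor $(0,1)$ if $d$ is odd. Let $\mu_0$ be the product law with relative density $1+\phi$ on each disc and $1$ on the interval. Then $\mu_t$ has relative density $1+e^{-\lambda t}\phi$ on each disc.

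The sampler acts independently on the factors, and so does the projection onto $\bar\Omega$. On each disc its iterates $x^k$ satisfy, until they exit,
\begin{equation}\label{eq:disc}
x^{k+1}-x^k=\gamma_ka_k\nabla\phi(x^k),\qquad a_k=h_ke^{-\lambda t_k},\qquad\gamma_k\in[\tfrac23,2].
\end{equation}
Since $t_k$ is the upper end of the $k$th step, $a:=\sum_ka_k\le1/\lambda$.

\subsection{Proof of Theorem \ref{thm:C}}

\emph{Step 1: grids that move too little.} Since $\delta\le1$ and $T\ge2$, the mean of the first coordinate under $\mu_\delta$ exceeds its mean under $\mu_T$, and under $\pi$, by a universal constant $c_1>0$. Let $a_*=c_1/(4\|\nabla\phi\|_\infty)$.

If $a\le a_*$, then \eqref{eq:disc} shows that the first coordinate of the sampler moves by at most $c_1/2$, with or without projection. Test against the first coordinate, extended by the value $-1$ at $\dagger$. This gives $\TV(\rho,\mu_\delta)\ge c_1/4$.

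\emph{Step 2: grids that move enough lose mass.} Suppose $a>a_*$. Choose $r_1,c_2>0$ such that $|\nabla\phi|\ge c_2$ within distance $2r_1$ of $(0,1)$. Consider a trajectory that starts within distance $r_1$ of $(0,1)$ and never exits $\mathbb D$. Either it leaves the larger neighbourhood, or \eqref{eq:disc} bounds each of its steps from below. In both cases its length is at least $l=\min\{r_1,\frac23c_2a_*\}$.

The quantity $y_k=1-|x^k|^2$ satisfies
\[
y_{k+1}\le(1+4C_0a_k)\,y_k-|x^{k+1}-x^k|^2 .
\]
Iterating, and applying Cauchy--Schwarz to the at most $N$ steps,
\[
0<y_{k_*}\le e^{4C_0/\lambda}y_0-\sum_k|x^{k+1}-x^k|^2\le e^{4C_0/\lambda}y_0-\frac{l^2}N .
\]
Hence every trajectory that starts within $r_1$ of $(0,1)$ with $y_0\le e^{-4C_0/\lambda}l^2/N$ must exit. These starting points have probability at least $c_3/N$ under either initial law.

\emph{Step 3: tensorisation.} By independence, some factor exits with probability at least
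\[
1-(1-c_3/N)^{\lfloor d/2\rfloor}\ge c\min\{1,d/N\}.
\]
In that event the output is $\dagger$. If exiting points are projected instead, the factor lands on the unit circle. It stays there, because every later step is tangent to the circle and is projected back onto it. The output then lies in $\partial\Omega$. Since $\mu_\delta$ gives no mass to $\{\dagger\}\cup\partial\Omega$, the theorem follows. \qed

%=====================================================================
\section{Discussion and extensions}\label{sec:discussion}
%=====================================================================

Theorem \ref{thm:A} turns the confinement of the probability flow into a complexity bound. Let $V$ be constant. Convexity gives $(x-x_0)\cdot\nu(x)\ge0$ on $\partial\Omega$ for $x_0\in\bar\Omega$, so It\^o's formula yields $W_2^2(\mu_\delta,\mu_0)\le2d\delta$. Given $\eta\in(0,1)$ and $0<\alpha<\diam\Omega$, take
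\[
\delta=\frac{\alpha^2}{2d},\qquad T=\lceil\log(3/\eta)\rceil(\diam\Omega)^2 .
\]
Started from the uniform law, the sampler then needs $O(d\,\eta^{-1}\log^2(T/\delta))$ exact score evaluations on average to come within expected total variation $\eta$ of $\mu_\delta$. The law $\mu_\delta$ is itself within $W_2$-distance $\alpha$ of the data. This applies equally to simplices, general polytopes, balls and bounded convex sets of positive semidefinite matrices. Smoothing the corners of the constraint set is not needed for this rate.

Several questions remain. On the geometric grid in a general convex domain, our upper and lower bounds differ by a factor $\sqrt d$ at fixed $T/\delta$. The gap comes from the term $H(\nabla\ell,\nabla\ell)$ in $B$, whose mean we control better than its absolute value. We do not know whether the randomisation of the grid can be removed without loss, nor whether the factor $L^2$ is needed.

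Theorem \ref{thm:C} concerns the Euler scheme with discarding or projection. It does not exclude better rates for schemes whose steps follow the curvature of the boundary. Finally, convexity is used in Lemma \ref{lem:interior} and in the sign of the boundary term in \eqref{eq:ddt}. The rate of the sampler in the presence of re-entrant corners is not addressed here.

\end{document}
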